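# Exact Semidefinite Formulations for Univariate Distributional Robustness: A Characterization of the Admissible Envelopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study ambiguity sets of univariate densities that satisfy moment constraints and stay below a given envelope. Such sets are usually handled by a grid or by a hierarchy of relaxations. We determine when this can be avoided. For any finite family of test functions containing $1$ and $t$, the set of attainable moment vectors is a projected spectrahedron if and only if it is semialgebraic. This happens exactly when the products of the envelope with the test functions have semialgebraic primitives. For example, a Student envelope with more degrees of freedom than prescribed moments qualifies exactly when the number of degrees of freedom is even, and a Gaussian envelope never does. The proof represents power moments by spectral averaging and reduces algebraic data to this case by finitely many changes of variable. We obtain exact mixed-integer semidefinite formulations of distributionally robust constraints with indicator functions whose end points are chosen from a finite set.

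**Keywords.** Distributionally robust optimization, envelope constraints, Markov moment problem, spectrahedral shadows, zonoids.

## 1. Introduction

Worst-case distributions under moment information alone are typically discrete. When the uncertain quantity is known to have a density, an upper bound on that density removes these unrealistic cases. Dienstbier, Liers, Rösel and Rolfes [8] use such an *envelope* in distributionally robust optimization (DRO) for particle separation. Their constraints have the form

$$b\le\sum_{s\in S}\ \min_{\mathbb P\in\mathcal P^s}\ a^s\,\mathbb P([x^-,x^+]),$$

where each ambiguity set $\mathcal P^s$ combines an envelope with bounds on two moments. An envelope imposes one inequality at every point. In [8] these inequalities are aggregated on a grid, which gives a safe approximation with an error linear in the grid width.

We ask *for which envelopes the discretization can be replaced by an exact, finite semidefinite formulation*. The answer is a necessary and sufficient condition that can be checked by integration.

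We first review related work. Without an envelope, sharp univariate probability bounds are semidefinite programs (SDPs), as shown by Bertsimas and Popescu [3]. Wiesemann, Kuhn and Sim [20] allow finitely many confidence sets in addition. Moments of bounded densities are the subject of Markov's $L$-problem [1, 14]. Its classical solution uses Hankel matrices whose entries are nonlinear in the moments, so it does not give linear matrix inequalities (LMIs). Lasserre [15] gives LMI conditions for the infinite moment sequence. For the dual object, the weighted $L^1$-norm of a polynomial, Foucart and Lasserre [10] give a convergent hierarchy of SDPs. The multivariate treatment in [7] again uses a grid.

Convex semialgebraic sets need not be projected spectrahedra [18]. Scheiderer [17] proved that closed convex hulls of semialgebraic curves are. His theorem does not cover our sets, since under a constant envelope with $n$ moments their extreme points form a set of dimension $n$. In this special case the sets are, up to an affine map, the reach sets of integrator chains. Haddad and Halder [12] showed that these are semialgebraic and not spectrahedra, and asked whether they are projected spectrahedra.

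Our argument passes through the following chain of problems. None of the steps introduces an error.

| Problem | is reduced to | in |
|---|---|---|
| adversarial problem | moment body of the envelope | Corollary 4.1 |
| moment body | algebraic power series on short intervals | Theorem 3.8 |
| algebraic power series | power moments in finitely many coordinates | Lemmas 3.4–3.7 |
| power moments | three LMIs | Theorem 3.3 |

Section 2 introduces the model. Section 3 proves the characterization, and Section 4 derives the mixed-integer formulation. Section 5 treats examples and limits of the approach.

**Our contributions** are as follows.

- We characterize the envelopes and test functions whose moment body has an exact semidefinite representation (Theorem 3.9).
- More generally, we prove that the zonoid generated by the derivative of any absolutely continuous semialgebraic curve of finite length is a projected spectrahedron (Theorem 3.8). This includes an affirmative answer to the question in [12].
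- We give an exact mixed-integer formulation of the DRO constraint for any finite set of candidate end points (Theorem 4.2). For the step envelopes and two moments used in the computations of [8], second-order cones suffice.

## 2. Problem Setting and Notation

### 2.1. Ambiguity sets with an envelope

Let $T\subseteq\mathbb R$ be an interval, possibly unbounded, and let $\bar\rho:T\to\mathbb R_{\ge0}$ be the envelope. Let $g=(g_0,\dots,g_n)$ be measurable test functions with $g_0=1$ and $g_1=t$, such that $g\bar\rho$ is integrable. For a matrix $B$ and a vector $\omega$, we consider

$$\mathcal P=\Big\{\rho:\ 0\le\rho\le\bar\rho,\ \ \int_T\rho\,dt=1,\ \ B\int_T g\rho\,dt\ge\omega\Big\}.\tag{1}$$

The ambiguity sets of [8] have $g=(1,t,t^2)$. Higher moments, partial moments and confidence sets also fit into (1). Given finitely many nonempty sets $\mathcal P^s$ of this form, the outer problem is

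$$\max_{(x^-,x^+,\tilde x)\in C}c(x^-,x^+,\tilde x)\quad\text{s.t.}\quad\sum_{s\in S}\operatorname{val}^s(x^-,x^+)\ge b,\tag{2}$$

where

$$\operatorname{val}^s(x^-,x^+)=\min_{\rho\in\mathcal P^s}a^s\int_{x^-}^{x^+}\rho\,dt$$

is the value of the adversarial problem. We drop $s$ when only one ambiguity set is involved.

### 2.2. Moment bodies and semidefinite representability

For an integrable vector function $\gamma$ on $T$, define

$$Z(\gamma,T)=\Big\{\int_T\gamma u\,dt:\ u:T\to[0,1]\text{ measurable}\Big\}.$$

Such a set is called a *zonoid*. It is convex and, by weak-* compactness, compact. Its support function is

$$h(y)=\int_T(y^\top\gamma)_+\,dt.\tag{3}$$

Splitting $T$ into subintervals writes $Z(\gamma,T)$ as a Minkowski sum. A monotone change of variable in the integral leaves the set unchanged.

We call $Z(g\bar\rho,T)$ the *moment body* of the envelope, and we abbreviate $Z_n(I)=Z((1,t,\dots,t^n),I)$.

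**Remark 2.1.** Consider the pairs $(\kappa,\mu)$ such that $\mu$ is the moment vector of a probability density below $\kappa\bar\rho$. The moment body consists of $0$ and the points $\mu/\kappa$. Thus it describes the ambiguity sets (1) simultaneously for all moment data and all heights of the envelope. Our negative results concern formulations in which these quantities are parameters.

A set is *representable* if it is a linear image of the solution set of finitely many LMIs. We use three standard facts.

- **(F1)** Representable sets are semialgebraic. They are closed under products, finite intersections, Minkowski sums, and affine images and preimages.
- **(F2)** If a nonempty compact set is representable by LMIs of order at most $k$, then so is the epigraph of its support function. This follows from conic duality after restriction to a minimal face; see [11].
- **(F3)** Let $F$ be a continuous semialgebraic function on $[c,c+\delta]$. For some integer $k\ge1$, the function $F(c+w^k)$ agrees for small $w\ge0$ with a convergent power series that is algebraic over $\mathbb R(w)$. This is Puiseux's theorem; see [5].

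## 3. Exact Representation of the Moment Body

### 3.1. Power moments under a constant envelope

We begin by describing $Z_n([0,1])$ through matrices. Call $(A,V,v)$ *admissible* if $A$ and $V$ are real symmetric matrices of some common order and $v$ is a vector with

$$A\succeq0,\qquad A+V\preceq I,\qquad V\succeq vv^\top.$$

The *moments* of the triple are

$$m_j=\int_0^1v^\top(A+\lambda V)^jv\,d\lambda,\qquad j\ge0.$$

The first lemma is the known spectral averaging estimate [4, 6, 19]. We include a proof of the version we need.

**Lemma 3.1.** *The moments of an admissible triple are the power moments of a measurable function $u:[0,1]\to[0,1]$.*

*Proof.* Since $0\preceq A+\lambda V\preceq I$ for $\lambda\in[0,1]$, the formula

$$\int f\,d\nu=\int_0^1v^\top f(A+\lambda V)v\,d\lambda$$

defines a nonnegative measure $\nu$ on $[0,1]$ with moments $m_j$. We show that it has a density bounded by one.

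Fix $z$ with $\operatorname{Im}z>0$ and $\delta>0$. Put $V_\delta=V+\delta I$ and $M=V_\delta^{-1/2}(z-A)V_\delta^{-1/2}$. The imaginary part of $M$ is positive definite, so its eigenvalues lie in the open upper half-plane. Deforming $[-R,R]$ into the lower semicircle gives

$$\lim_{R\to\infty}\int_{-R}^R(\lambda-M)^{-1}d\lambda=i\pi I.$$

As $A+\lambda V_\delta-z=V_\delta^{1/2}(\lambda-M)V_\delta^{1/2}$, we obtain

$$\int_{\mathbb R}\operatorname{Im}\big(v^\top(A+\lambda V_\delta-z)^{-1}v\big)\,d\lambda=\pi\,v^\top V_\delta^{-1}v\le\pi .$$

The inequality follows from $V_\delta\succeq vv^\top$. The integrand is nonnegative, so we may restrict the integral to $[0,1]$ and let $\delta\to0$. This yields

$$\frac1\pi\int\frac{\operatorname{Im}z}{|t-z|^2}\,d\nu(t)\le1.$$

The Poisson kernel is an approximate identity. Hence $\int f\,d\nu\le\int f\,dt$ for every continuous $f\ge0$ with compact support. ∎

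Next we linearize the matrix description. Fix $d\ge0$. Let $X,P,Q$ be symmetric matrices indexed by the pairs $\alpha\in\mathbb N_0^2$ with $|\alpha|=\alpha_1+\alpha_2\le d$. Terms with a negative index are zero, and $X_{\bullet0}$ is the column of $X$ with index $(0,0)$. Consider the system

$$P\succeq0,\qquad X-P-Q\succeq0,\qquad\begin{pmatrix}1&X_{\bullet0}^\top\\X_{\bullet0}&Q\end{pmatrix}\succeq0,\tag{4a}$$

$$X_{\alpha,\beta}=P_{\alpha-(1,0),\beta}+Q_{\alpha-(0,1),\beta}\qquad\text{for all }\alpha\ne0\text{ and all }\beta,\tag{4b}$$

$$m_0=X_{0,0},\qquad m_{j+1}=\sum_{\substack{|\alpha|=\lfloor j/2\rfloor\\|\beta|=\lceil j/2\rceil}}\Big(\frac{P_{\alpha,\beta}}{\alpha_2+\beta_2+1}+\frac{Q_{\alpha,\beta}}{\alpha_2+\beta_2+2}\Big)\quad(0\le j\le2d).\tag{4c}$$

The following Gram matrix argument is of the kind used in the convex Positivstellensatz of Helton, Klep and McCullough [13]. Grouping all words with the same numbers of factors $A$ and $V$ keeps its size polynomial.

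**Lemma 3.2.** *A vector $(m_0,\dots,m_{2d+1})$ extends to a solution of (4) if and only if it consists of the first moments of an admissible triple. The solution set of (4) is compact.*

*Proof.* Given an admissible triple, define vectors by

$$w_0=v,\qquad w_\alpha=Aw_{\alpha-(1,0)}+Vw_{\alpha-(0,1)}\quad(\alpha\ne0).\tag{5}$$

By induction, $(A+\lambda V)^iv=\sum_{|\alpha|=i}\lambda^{\alpha_2}w_\alpha$ for $i\le d$. Let $W$ have columns $w_\alpha$ and put

$$X=W^\top W,\qquad P=W^\top AW,\qquad Q=W^\top VW.\tag{6}$$

Since $X_{\bullet0}=W^\top v$, admissibility gives (4a), and (5) gives (4b). Moreover,

$$v^\top(A+\lambda V)^{j+1}v=\sum_{\substack{|\alpha|=\lfloor j/2\rfloor\\|\beta|=\lceil j/2\rceil}}\lambda^{\alpha_2+\beta_2}\big(P_{\alpha,\beta}+\lambda Q_{\alpha,\beta}\big).$$

Integration over $\lambda$ gives (4c).

Conversely, take a solution of (4). If $X=0$, then $P=Q=0$ and the zero triple works. Otherwise write $X=W^\top W$ with $W$ of full row rank. By (4a), both $P$ and $Q$ lie between $0$ and $X$, so they vanish on $\ker W$. Hence there are symmetric $A,V$ satisfying (6). Let $w_\alpha$ be the columns of $W$, and let $v=w_0$.

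Because $W$ is surjective, (4a) says that $(A,V,v)$ is admissible. Because $W^\top$ is injective, (4b) says that (5) holds. The calculation above then identifies $m$ with the moments of the triple.

Finally, $\|A\|,\|V\|,\|v\|\le1$ for every admissible triple. Thus (5) and (6) bound all variables, and the closed solution set is compact. ∎

**Theorem 3.3.** *The projection of (4) onto $m$ is $Z_{2d+1}([0,1])$. Consequently, for every compact interval $I$, the set $Z_n(I)$ is representable by three LMIs of order at most $\binom{\lfloor n/2\rfloor+2}{2}+1$.*

*Proof.* By Lemmas 3.1 and 3.2, the projection is a compact convex subset of $Z_{2d+1}([0,1])$. By (3), every linear functional attains its maximum over $Z_{2d+1}([0,1])$ at the indicator function of a finite union of intervals. It therefore suffices to realize the moments of such an indicator by an admissible triple.

The empty union gives the zero triple. Otherwise, let the intervals be $[\xi_i,\zeta_i]$, where $0\le\xi_1<\zeta_1<\dots<\xi_k<\zeta_k\le1$. We use the classical rank-one construction

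$$A=\operatorname{diag}(\xi_1,\dots,\xi_k),\qquad v_i^2=(\zeta_i-\xi_i)\prod_{l\ne i}\frac{\xi_i-\zeta_l}{\xi_i-\xi_l}>0,\qquad V=vv^\top.$$

Then

$$\det(z-A-V)=\prod_l(z-\xi_l)-\sum_iv_i^2\prod_{l\ne i}(z-\xi_l)=\prod_l(z-\zeta_l),$$

because the last two expressions are monic of degree $k$ and agree at every $\xi_i$. Hence the triple is admissible. Since

$$\frac{d}{d\lambda}\operatorname{tr}(A+\lambda V)^{j+1}=(j+1)\,v^\top(A+\lambda V)^jv,$$

its $j$-th moment is $\sum_i(\zeta_i^{j+1}-\xi_i^{j+1})/(j+1)$, as required.

For the last claim, $Z_n(I)$ is a linear image of $Z_{2d+1}([0,1])$ with $d=\lfloor n/2\rfloor$. ∎

### 3.2. Reduction of algebraic data to power moments

For general algebraic data there need not be a change of variable that makes everything polynomial. However, each increasing function $\psi$ yields a valid condition, since

$$\Big(\int_Iu\,\psi^i\psi'\,dt\Big)_{i=0}^D\in Z_D(\psi(I))\qquad\text{whenever }0\le u\le1.\tag{7}$$

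We will show that finitely many conditions of this form suffice on short intervals. The first step, familiar from the theory of Chebyshev systems [14], restricts the inequalities that must be checked.

**Lemma 3.4.** *Let $\mathcal W$ be an $(N+1)$-dimensional space of functions analytic near a nondegenerate compact interval $I$. Let $L$ be a linear functional on $\mathcal W$. Suppose that*

$$L(f)\le\int_If_+\,dt\tag{8}$$

*for every $f\in\mathcal W$ with at least $N$ zeros in $I$, counted with multiplicity. Then (8) holds for all $f\in\mathcal W$.*

*Proof.* Fix $f\ne0$. The cone $K=\{p\in\mathcal W:pf\ge0\text{ on }I\}$ is closed and pointed. On $K$, the right-hand side of (8) is the linear functional $p\mapsto\int_{\{f>0\}}p\,dt$. It thus suffices to check (8) for the generators $p$ of extreme rays of $K$.

Suppose such a $p$ has fewer than $N$ zeros. The functions in $\mathcal W$ that vanish at these zeros to at least the same orders form a space of dimension at least two. Choose $q$ in this space not proportional to $p$. Then $q/p$ is bounded on $I$, so $p\pm\delta q\in K$ for small $\delta>0$. This contradicts extremality. ∎

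Let $\mathbb R\{t\}$ be the ring of convergent power series. Fix $N\ge1$ and series $F_0,\dots,F_N\in\mathbb R\{t\}$ that are algebraic over $\mathbb R(t)$ and whose derivatives satisfy

$$f_j:=F_j'=t^j+O(t^{N+1}).\tag{9}$$

Let $\mathcal W$ be the span of the $f_j$. We introduce three further objects.

*Functions with prescribed zeros.* Let $\mathcal O=\mathbb R\{r_1,\dots,r_N\}$, a local domain with maximal ideal $\mathfrak n$. We seek

$$f(r;t)=f_N(t)+\sum_{j<N}c_j(r)f_j(t)$$

whose divided differences on the nodes $r_1,\dots,r_i$ vanish for $i=1,\dots,N$. This is a linear system for the $c_j$ with entries in $\mathcal O$. By (9), at $r=0$ its matrix is the identity and its right-hand side is zero. Hence it has a unique solution, and $c_j\in\mathfrak n$. For small $r$, every element of $\mathcal W$ with zeros $r_1,\dots,r_N$, counted with multiplicity, is a multiple of $f(r;\cdot)$.

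*The algebra of the curve.* Let $\mathcal A$ be the integral closure of $\mathbb R[t,F_0,\dots,F_N]$ in its fraction field. It is a finitely generated $\mathbb R$-algebra and a Dedekind domain [9]. Since $\mathbb R\{t\}$ is integrally closed, $\mathcal A\subseteq\mathbb R\{t\}$.

Let $\mathfrak m\subset\mathcal A$ consist of the series that vanish at $0$. The localization $\mathcal A_{\mathfrak m}$ is a discrete valuation ring with residue field $\mathbb R$. Its element $t$ has order one as a power series, so it is a uniformizer. Therefore

$$\mathcal A=\mathbb R[t]+\mathfrak m^k\qquad\text{for every }k\ge1.\tag{10}$$

*Coordinates.* Choose finitely many algebra generators of $\mathcal A$ in $\mathfrak m$, including $t$. By Noether normalization [9], $\mathcal A$ is a finite $\mathbb R[\psi]$-module for a generic linear combination $\psi$ of them. We can thus find algebra generators $\psi_1,\dots,\psi_p$, each of the form $t+O(t^2)$, such that $\mathcal A$ is finite over every $\mathbb R[\psi_j]$.

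Choose $\varphi_1,\dots,\varphi_q\in\mathcal A$, with $q\ge1$, such that $1,\varphi_1,\dots,\varphi_q$ generate $\mathcal A$ as a module over every $\mathbb R[\psi_j]$. We may take all $\varphi_l=O(t^2)$, by subtracting multiples of $1$ and $\psi_j$ from the generators over $\mathbb R[\psi_j]$. Put

$$\Psi=\{\psi_j+\eta\varphi_l:\ 1\le j\le p,\ 1\le l\le q,\ \eta\in\mathbb R\}.$$

Every $\psi\in\Psi$ has the form $t+O(t^2)$.

Let $\mathcal R$ be the ring of power series in $(r,t)$ generated by $\mathcal O$ and $\mathcal A$. For $\psi\in\Psi$, define

$$\pi_\psi(x)=\prod_{i=1}^N\big(x-\psi(r_i)\big),\qquad\mathcal N_\psi=\{H(\psi):\ H\in\mathcal O[x],\ \pi_\psi^2\text{ divides }H'\}.$$

Here $H'$ is the derivative in $x$. Each $\mathcal N_\psi$ is an $\mathcal O$-submodule of $\mathcal R$.

**Lemma 3.5.** *We have $\mathcal R=\mathcal O[t]+\sum_{\psi\in\Psi}\mathcal N_\psi$.*

*Proof.* Let $J\subset\mathcal R$ be the ideal generated by the elements $\pi_{\psi_j}(\psi_j)^3$ for $j=1,\dots,p$. We first show that $\mathcal R=\mathcal O[t]+J$.

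The $\mathcal O$-algebra $\mathcal R/J$ is generated by the $\psi_j$, and each of them satisfies a monic equation in it. Hence $\mathcal R/J$ is a finite $\mathcal O$-module. Modulo $\mathfrak n\mathcal R$, we have $\pi_{\psi_j}(\psi_j)^3\equiv\psi_j^{3N}$. The $\psi_j$ generate the ideal $\mathfrak m$, so $\mathfrak m^{3Np}\subseteq J+\mathfrak n\mathcal R$. By (10),

$$\mathcal R=\mathcal O[t]+J+\mathfrak n\mathcal R.$$

Nakayama's lemma, applied to the finite module $\mathcal R/(\mathcal O[t]+J)$, gives $\mathcal R=\mathcal O[t]+J$.

It remains to show that $J\subseteq\sum_\psi\mathcal N_\psi$. Every element of $J$ is a sum of terms

$$R(\psi)\,\pi_\psi(\psi)^3\,\varphi,\qquad R\in\mathcal O[x],\quad\psi\in\{\psi_1,\dots,\psi_p\},\quad\varphi\in\{1,\varphi_1,\dots,\varphi_q\}.$$

For $\varphi=1$, the term lies in $\mathcal N_\psi$, since $\pi_\psi^2$ divides $(R\pi_\psi^3)'$. For $\varphi=\varphi_l$, put

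$$H_\eta(x)=\int_0^xR(\xi)\,\pi_{\psi+\eta\varphi}(\xi)^3\,d\xi,\qquad E(\eta)=H_\eta(\psi+\eta\varphi)\in\mathcal N_{\psi+\eta\varphi}.$$

The map $E$ is a polynomial in $\eta$ with coefficients in $\mathcal R$. By Lagrange interpolation, $E'(0)$ is a real linear combination of finitely many values of $E$. Thus $E'(0)$ belongs to the sum of the modules. On the other hand,

$$E'(0)=R(\psi)\,\pi_\psi(\psi)^3\,\varphi+\dot H(\psi),\qquad\dot H=\partial_\eta H_\eta|_{\eta=0}.$$

The polynomial $\dot H'=3R\,\pi_\psi^2\,\partial_\eta\pi_{\psi+\eta\varphi}|_{\eta=0}$ is divisible by $\pi_\psi^2$. Hence $\dot H(\psi)\in\mathcal N_\psi$, and the claim follows by subtraction. ∎

We now turn this algebraic decomposition into one without cancellation of signs.

**Lemma 3.6.** *There are $\varepsilon>0$, an integer $D$, and a finite set $\Psi_1\subseteq\Psi\cup\{t\}$ of functions with positive derivative on $[-\varepsilon,\varepsilon]$ such that the following holds. For every $r\in[-\varepsilon,\varepsilon]^N$ there are real polynomials $p_\psi$ of degree at most $D$ with*

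$$f(r;t)=\sum_{\psi\in\Psi_1}p_\psi(\psi(t))\,\psi'(t)\qquad(|t|\le\varepsilon),\tag{11}$$

*and every summand has the same sign as $\prod_i(t-r_i)$.*

*Proof.* Consider the elements

$$F=F_N+\sum_{j<N}c_jF_j,\qquad G_\psi=\int_0^\psi\pi_\psi(\xi)\,d\xi\quad(\psi\in\Psi)$$

of $\mathcal R$. For fixed $j$ and $l$, the element $G_{\psi_j+\eta\varphi_l}$ is a polynomial in $\eta$. Thus $F$ and all the $G_\psi$ together span a finite-dimensional real vector space. By Lemma 3.5, this space lies in $\mathcal O[t]+\sum_{\psi\in\Psi_0}\mathcal N_\psi$ for some finite nonempty $\Psi_0\subseteq\Psi$.

With $\theta=1/(2|\Psi_0|)$, we may therefore write

$$F-\theta\sum_{\psi\in\Psi_0}G_\psi=H(t)+\sum_{\psi\in\Psi_0}H_\psi(\psi),$$

where $H\in\mathcal O[x]$ and $H_\psi'=\pi_\psi^2R_\psi$ with $R_\psi\in\mathcal O[x]$. Differentiation in $t$ gives

$$f(r;t)=H'(t)+\sum_{\psi\in\Psi_0}\pi_\psi(\psi)\,\big(\theta+\pi_\psi(\psi)R_\psi(\psi)\big)\,\psi'.\tag{12}$$

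Substituting $t=r_i$ shows that $H'(r_i)=0$ for every $i$. The $r_i$ are distinct elements of the domain $\mathcal O$. Hence $H'(t)=\prod_i(t-r_i)\,R_0(t)$ for some $R_0\in\mathcal O[x]$.

At $(r,t)=0$, each factor $\theta+\pi_\psi(\psi)R_\psi(\psi)$ equals $\theta>0$. Setting $r=0$ in (12) and comparing coefficients of $t^N$ gives $1=R_0|_{(r,t)=0}+\theta|\Psi_0|$. Thus $R_0$ equals $1/2$ at the origin.

Choose $\varepsilon$ so small that, for $(r,t)\in[-\varepsilon,\varepsilon]^{N+1}$, all these finitely many series converge, all these factors are positive, and $\psi'>0$ for all $\psi\in\Psi_0$. Then $\pi_\psi(\psi(t))$ has the sign of $\prod_i(t-r_i)$. So (12) is the required decomposition, with $\Psi_1=\Psi_0\cup\{t\}$. ∎

**Lemma 3.7.** *Let the components of $\Gamma$ be convergent power series that are algebraic over $\mathbb R(t)$. There is $\varepsilon>0$ such that $Z(\Gamma',I)$ is representable for every compact interval $I\subseteq[-\varepsilon,\varepsilon]$.*

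*Proof.* Consider the span of the components of $\Gamma'$. Its nonzero elements have as many different vanishing orders at $0$ as its dimension. Let $N\ge1$ bound these orders, and adjoin $t^j$ for every order $j\le N$ that does not occur. The enlarged space $\mathcal W$ has a basis of the form (9), with algebraic primitives. By (F1), it suffices to represent $Z=Z((f_0,\dots,f_N),I)$.

Take $\varepsilon$, $D$ and $\Psi_1$ from Lemma 3.6. Decrease $\varepsilon$ so that the linear system defining $f(r;\cdot)$ is nonsingular on $[-\varepsilon,\varepsilon]^N$. We may assume that $I$ is nondegenerate.

Let $\mathcal U$ be the finite-dimensional space of functions on $I$ spanned by $\mathcal W$ and by all $\psi^i\psi'$ with $\psi\in\Psi_1$ and $0\le i\le D$. Define

$$\widehat Z=\big\{L\in\mathcal U^*:\ (L(\psi^i\psi'))_{i=0}^D\in Z_D(\psi(I))\text{ for all }\psi\in\Psi_1\big\}.$$

This set is representable by Theorem 3.3 and (F1). We claim that its image under $L\mapsto(L(f_j))_{j=0}^N$ is $Z$.

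If $0\le u\le1$, the functional $f\mapsto\int_Iuf\,dt$ belongs to $\widehat Z$ by (7). Hence the image contains $Z$.

Conversely, let $L\in\widehat Z$ and $r\in I^N$. For either choice of sign, (11) and (3) give

$$\begin{aligned}L(\pm f(r;\cdot))&\le\sum_{\psi\in\Psi_1}\int_{\psi(I)}(\pm p_\psi)_+\,dx\\&=\sum_{\psi\in\Psi_1}\int_I\big(\pm p_\psi(\psi)\psi'\big)_+\,dt=\int_I\big(\pm f(r;t)\big)_+\,dt.\end{aligned}$$

The last equality holds because all summands in (11) have the same sign. Every element of $\mathcal W$ with at least $N$ zeros in $I$ is a multiple of some $f(r;\cdot)$. Lemma 3.4 now gives (8) on all of $\mathcal W$. By (3), this means that $(L(f_j))_j\in Z$. ∎

### 3.3. The characterization

We can now pass from short intervals to all of $T$.

**Theorem 3.8.** *Let $\gamma$ be an integrable vector function on an interval $T$. If its primitive $\Gamma$ is semialgebraic, then $Z(\gamma,T)$ is representable.*

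*Proof.* The semialgebraic change of variable $t\mapsto t/\sqrt{1+t^2}$ makes $T$ bounded. By integrability, $\Gamma$ extends continuously to the closure of $T$. We may thus assume that $T$ is compact.

Fix $c\in T$ and a side of $c$ that meets $T$. By (F3), for some $k$ all components of $\Gamma(c\pm w^k)$ are algebraic convergent power series for small $w\ge0$. Apply Lemma 3.7 and substitute $t=c\pm w^k$. It follows that $Z(\gamma,I)$ is representable for every compact interval $I$ in a sufficiently small one-sided neighborhood of $c$.

By compactness, $T$ can be divided into finitely many such intervals. The set $Z(\gamma,T)$ is the Minkowski sum of the corresponding zonoids, so (F1) applies. ∎

**Theorem 3.9.** *Let $g$ and $\bar\rho$ be as in Section 2.1. The following statements are equivalent.*

1. *The moment body $Z(g\bar\rho,T)$ is representable.*
2. *The moment body is semialgebraic.*
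3. *For $j=0,\dots,n$, the function $x\mapsto\int_{T\cap(-\infty,x)}g_j\bar\rho\,dt$ is semialgebraic.*

*For $g=(1,t,\dots,t^n)$, they hold if and only if the single function*

$$\Phi(x)=\int_T(x-t)_+^n\,\bar\rho(t)\,dt$$

*is semialgebraic.*

*Proof.* Statement 1 implies statement 2 by (F1). Statement 3 implies statement 1 by Theorem 3.8.

Assume statement 2. Then the support function $h$ is semialgebraic. Let $y(x)=xe_0-e_1$, so that $y(x)^\top g(t)=x-t$. By (3) and dominated convergence,

$$\lim_{\eta\downarrow0}\frac{h(y(x)+\eta e_j)-h(y(x))}{\eta}=\int_{T\cap(-\infty,x)}g_j\bar\rho\,dt.$$

The left-hand side is semialgebraic in $x$ by the Tarski–Seidenberg theorem. This proves statement 3.

For power moments, $\Phi$ and its first $n$ derivatives arise from the functions in statement 3 by a triangular linear system. The entries of this system are polynomials in $x$, and its diagonal entries are nonzero constants. Since derivatives of semialgebraic functions are semialgebraic, the last claim follows. ∎

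**Remark 3.10.** The reach set of a chain of $n+1$ integrators, with a fixed initial state and a control in an interval, is an affine image of $Z_n([0,1])$. Box-constrained controls give products of such sets. Theorem 3.3 therefore answers the question in [12].

Also, $\int_T|y^\top g|\,\bar\rho\,dt=h(y)+h(-y)$. By (F2) and the identity $2h(y)=\int_T(|y^\top g|+y^\top g)\bar\rho\,dt$, this weighted $L^1$-norm has a representable epigraph exactly under the conditions of Theorem 3.9. For those weights, one SDP replaces the hierarchy of [10].

## 4. A Mixed-Integer Formulation

In this section, $T$ is a common compact domain, and all pairs $(g^s,\bar\rho^s)$ satisfy the conditions of Theorem 3.9. Statement 3 of that theorem is inherited by subintervals.

**Corollary 4.1.** *Fix $x^-\le x^+$ in $T$. Let $T_1,T_2,T_3$ be the parts of $T$ to the left of, inside, and to the right of $[x^-,x^+]$. Then $\operatorname{val}(x^-,x^+)$ is the value of the SDP*

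$$\min\Big\{a\,m^{(2)}_0:\ m^{(k)}\in Z(g\bar\rho,T_k),\ \ m=\sum_{k=1}^3m^{(k)},\ \ m_0=1,\ \ Bm\ge\omega\Big\}.$$

*If $g=(1,\dots,t^n)$ and $\bar\rho$ has $K$ polynomial pieces of degree at most $\ell$, then $3(K+2)$ LMIs of order at most $\binom{\lfloor(n+\ell)/2\rfloor+2}{2}+1$ suffice, besides the linear constraints.*

*Proof.* The restrictions of $\rho$ to the three parts can be chosen independently, and they enter the problem only through their moments. In the polynomial case, the points $x^\pm$ and the breakpoints cut $T$ into at most $K+2$ intervals $I$. On each of them, the moment body is a linear image of $Z_{n+\ell}(I)$. ∎

No strict feasibility is needed here. To optimize over the window, let $t_{\min}=\tau_0<\dots<\tau_K=t_{\max}$ be candidate end points, where $T=[t_{\min},t_{\max}]$. Let $h_k^s$ be the support function of $Z(g^s\bar\rho^s,[\tau_{k-1},\tau_k])$. Its epigraph is representable by (F2). Following the structure of the model in [8], we consider

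$$\begin{aligned}\max\quad&c(x^-,x^+,\tilde x)\\\text{s.t.}\quad&\sum_{s\in S}\Big(y_0^s+(\omega^s)^\top y^s-\sum_{k=1}^Kz_k^s\Big)\ge b,\\&z_k^s\ge h_k^s\big((y_0^s-a^s\chi_k)e_0+(B^s)^\top y^s\big)&&\text{for all }k,s,\\&\chi_k=\sum_{i<k}(\Delta_i^--\Delta_i^+)\ge0&&\text{for all }k,\\&x^\pm=\sum_{i=0}^K\tau_i\Delta_i^\pm,\qquad\sum_{i=0}^K\Delta_i^\pm=1,\\&\Delta^\pm\in\{0,1\}^{K+1},\quad y_0^s\in\mathbb R,\quad y^s\ge0,\quad(x^-,x^+,\tilde x)\in C.\end{aligned}\tag{13}$$

This is a mixed-integer SDP whenever $c$ is linear and $C$ is mixed-integer representable.

**Theorem 4.2.** *For every $s$, assume that $\int_T\bar\rho^s\,dt>1$ and that some $\rho\in\mathcal P^s$ satisfies all moment inequalities strictly. Then the feasible set of (13), projected onto $(x^-,x^+,\tilde x)$, consists exactly of the feasible points of (2) with $x^-\le x^+$ in $\{\tau_0,\dots,\tau_K\}$.*

*Proof.* The constraints on $\Delta^\pm$ and $\chi$ select two candidates with $x^-\le x^+$. They force $\chi_k=1$ for the cells inside the window and $\chi_k=0$ for the others.

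Fix the window and the index $s$. The value of the adversarial problem is a convex function of the right-hand sides $(1,\omega)$ in (1). It is finite near $(1,\omega)$: mixing the strictly feasible density with $0$ or with $\bar\rho$ changes the mass in either direction, and small changes preserve the strict inequalities. The value function therefore has a subgradient at $(1,\omega)$. Lagrangian duality holds with attainment and gives

$$\operatorname{val}(x^-,x^+)=\max_{y_0\in\mathbb R,\ y\ge0}\Big(y_0+\omega^\top y-\int_T\big(y_0+y^\top Bg-a\mathbf 1_{[x^-,x^+]}\big)_+\,\bar\rho\,dt\Big).$$

By (3), the integral equals $\sum_kh_k\big((y_0-a\chi_k)e_0+B^\top y\big)$. Summation over $s$ proves the claim. ∎

**Remark 4.3.** Theorem 4.2 does not require slack in the outer constraint. The example in [8, Section 3.2] has the single feasible window $[1,2]$, which is lost under any strict underestimation of the adversarial values. Model (13) with candidates $\{0,1,2,5\}$ recovers it.

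The restriction to a finite candidate set cannot be dropped in general.

**Example 4.4.** Take one ambiguity set with $T=[0,2]$, $\bar\rho(t)=2t$ and no moment inequalities. For $a=-1$ and $b=-1/2$, the constraint in (2) becomes $(x^+)^2-(x^-)^2\le1/2$. The windows $(x,\sqrt{x^2+1/2})$ with $0\le x\le1$ are feasible. By strict convexity of this curve, the midpoint of any two distinct ones is infeasible.

Now apply the midpoint argument of Lubin, Vielma and Zadik [16]. In any mixed-integer convex formulation, two of these infinitely many windows would have integer variables that agree modulo two. Their midpoint would then be feasible. Hence no exact mixed-integer convex formulation exists.

## 5. Examples and Limits

### 5.1. Common envelopes

Let $g=(1,t,\dots,t^n)$ with $n\ge1$. Theorem 3.9 gives the following classification. Positive constant factors in the envelope do not matter.

| Envelope | Moment body is representable |
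|---|---|
| piecewise polynomial on a compact interval | always |
| Pareto, $t^{-\kappa}$ on $[1,\infty)$, $\kappa>n+1$ | exactly when $\kappa$ is rational |
| Student, $(1+t^2)^{-(\nu+1)/2}$ on $\mathbb R$, integer $\nu>n$ | exactly when $\nu$ is even |
| Gaussian or exponential on some subinterval | never |

For the Student envelope, the substitution $t=\tan\vartheta$ turns the integrands into $\sin^j\vartheta\,\cos^{\nu-1-j}\vartheta$. For even $\nu$, these are trigonometric polynomials without constant term, so their primitives are algebraic in $t$. For odd $\nu$, the primitive for $j=0$ is a rational function plus a nonzero multiple of $\arctan t$.

The other rows follow by direct integration and from the transcendence of the exponential and error functions. In particular, the envelope with Gaussian flanks in [8, Section 2.2] has no exact representation in the sense of Remark 2.1, even if only the mean is constrained.

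### 5.2. The order of the matrix inequalities

The computations in [8] use step envelopes and two moments. In that case (4) can be replaced by the classical inequalities of the $L$-problem. Let

$$\mathcal K=\{m\in\mathbb R^3:\ m_0\ge0\text{ and, for some }w\ge0,\ \ m_1^2\le m_0w,\ \ w+m_0^3/12\le m_2\}.$$

This set is second-order cone representable.

**Lemma 5.1.** *We have $Z_2([0,1])=\{m\in\mathcal K:\ (1,\tfrac12,\tfrac13)-m\in\mathcal K\}$.*

*Proof.* If $0\le u\le1$ has mass $m_0$, then $\int(t-c)^2u\,dt\ge m_0^3/12$ for every $c$, since the minimum is attained by an interval centered at $c$. Taking $c$ to be the mean and applying this to $u$ and $1-u$ proves one inclusion.

Conversely, let $m$ belong to the right-hand side, and put $L(t^j)=m_j$. Let $p$ be a monic quadratic with both zeros in $[0,1]$, at distance $\delta$. Then

$$L(p)\ge\frac{m_0^3}{12}-\frac{m_0\delta^2}{4}\ge-\frac{\delta^3}{6}=-\int_0^1(-p)_+\,dt.$$

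The middle inequality is $(m_0-\delta)^2(m_0+2\delta)\ge0$. The same bound for the complementary moment vector gives $L(p)\le\int_0^1p_+\,dt$. Lemma 3.4 completes the proof. ∎

By (F2), Model (13) is thus a mixed-integer second-order cone program in this setting.

More moments require larger matrices. Averkov [2, Corollary 3] proved that every representation of the cone of polynomials of degree at most $2d$ that are nonnegative on $[0,1]$ needs an LMI of order at least $d+1$. For $2d\le n$, this cone is a linear section of the epigraph of the support function of $Z_n([0,1])$, namely $\{p:\ h(-p)\le0\}$. By (F2), every representation of $Z_n([0,1])$ needs an LMI of order at least $\lfloor n/2\rfloor+1$. Second-order cones therefore fail for $n\ge4$.

### 5.3. Two uncertain parameters

Theorem 3.3 has no bivariate analogue. Take the envelope $1$ on $[-1,1]\times[0,2]$ and all monomials of degree at most two. Suppose that the moment body were semialgebraic. Differentiate its support function at $1-t_1^2-(t_2-c)^2$ in the direction of the constant polynomial, as in the proof of Theorem 3.9. For $0<c<1$, the derivative is the area

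$$\pi-\arccos c+c\sqrt{1-c^2}$$

of a truncated disc. This function is not semialgebraic, a contradiction.

## 6. Conclusion

A univariate envelope admits an exact semidefinite description of its moments precisely when the corresponding primitives are semialgebraic. Under this condition, the adversarial problem is a finite SDP, and the choice of a window from finitely many candidates has an exact mixed-integer formulation.

Several quantitative questions remain open. For general algebraic data, our proof gives no bound on the size of the representation. For power moments, there is a gap between the linear lower bound and the quadratic upper bound on the order of the LMIs. We have not tested the formulations numerically, and a comparison with the safe approximation of [8] is left for future work.

## Appendix A. Notation

| Symbol | Meaning | Introduced in |
|---|---|---|
| $\bar\rho$, $g$, $\mathcal P$ | envelope, test functions, ambiguity set | Section 2.1 |
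| $Z(\gamma,T)$, $Z_n(I)$, $h$ | zonoid, its power moment case, support function | Section 2.2 |
| $(A,V,v)$ and $X,P,Q$ | admissible triple and its Gram matrices | Section 3.1 |
| $f(r;t)$ | element of $\mathcal W$ with zeros $r_1,\dots,r_N$ | Section 3.2 |
| $\mathcal O$, $\mathcal A$, $\mathcal R$ | rings of series in $r$, in $t$, and in both | Section 3.2 |
| $\Psi$, $\pi_\psi$, $\mathcal N_\psi$ | coordinates, node polynomials, associated modules | Section 3.2 |
| $\tau_k$, $\Delta^\pm$, $\chi$ | candidate end points and window variables | Section 4 |

## References

1. N. I. Akhiezer and M. G. Krein. *Some Questions in the Theory of Moments*. AMS, 1962.
2. G. Averkov. Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization. *SIAM J. Appl. Algebra Geom.* 3 (2019). arXiv:1806.08656.
3. D. Bertsimas and I. Popescu. Optimal inequalities in probability theory: a convex optimization approach. *SIAM J. Optim.* 15 (2005).
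4. M. Sh. Birman and M. Z. Solomyak. Remarks on the spectral shift function. *J. Soviet Math.* 3 (1975).
5. J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.
6. J.-M. Combes and P. D. Hislop. Localization for some continuous, random Hamiltonians in $d$-dimensions. *J. Funct. Anal.* 124 (1994).
7. J. Dienstbier, F. Liers and J. Rolfes. A positive semidefinite safe approximation of multivariate distributionally robust constraints determined by simple functions. arXiv:2310.05612.
8. J. Dienstbier, F. Liers, F. Rösel and J. Rolfes. Safe mixed-integer approximation for non-convex distributional robustness with univariate indicator functions. arXiv:2301.11185.
9. D. Eisenbud. *Commutative Algebra with a View Toward Algebraic Geometry*. Springer, 1995.
10. S. Foucart and J. B. Lasserre. Computation of Chebyshev polynomials for union of intervals. arXiv:1903.04335.
11. J. Gouveia, P. A. Parrilo and R. R. Thomas. Lifts of convex sets and cone factorizations. *Math. Oper. Res.* 38 (2013).
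12. S. Haddad and A. Halder. Boundary and taxonomy of integrator reach sets. *American Control Conference*, 2022. arXiv:2109.00595.
13. J. W. Helton, I. Klep and S. McCullough. The convex Positivstellensatz in a free algebra. *Adv. Math.* 231 (2012).
14. M. G. Krein and A. A. Nudelman. *The Markov Moment Problem and Extremal Problems*. AMS, 1977.
15. J. B. Lasserre. Borel measures with a density on a compact semi-algebraic set. arXiv:1304.1716.
16. M. Lubin, J. P. Vielma and I. Zadik. Mixed-integer convex representability. *Math. Oper. Res.* 47 (2022).
17. C. Scheiderer. Semidefinite representation for convex hulls of real algebraic curves. *SIAM J. Appl. Algebra Geom.* 2 (2018).
18. C. Scheiderer. Spectrahedral shadows. *SIAM J. Appl. Algebra Geom.* 2 (2018).
19. B. Simon. Spectral averaging and the Krein spectral shift. *Proc. Amer. Math. Soc.* 126 (1998).
20. W. Wiesemann, D. Kuhn and M. Sim. Distributionally robust convex optimization. *Oper. Res.* 62 (2014).
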